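# Implicit Pessimism of Q-Learning: Tight Finite-Time Bounds under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for Q-learning require every state-action pair to be sampled often. When the data cover only one good policy, existing guarantees modify the algorithm with a penalty or a support constraint. This paper shows that no modification is needed. Started from zero with a constant step size, ordinary Q-learning produces a table that, up to a small error, is a lower bound on the value of its own greedy policy, whatever the sampling distribution. Consequently, the greedy policy of the last iterate competes with every policy that the data cover. With $k$ independent transitions, $S$ states, effective horizon $H$ and single-policy concentrability $C$, its worst-case loss is $\min\{H,H^2(SC/k)^{1/3}\}$ up to logarithmic factors. The matching lower bound holds for every deterministic step-size sequence. Thus the offline sample complexity of Q-learning is $\widetilde\Theta(SCH^6/\varepsilon^3)$, tight in all four parameters.

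## 1 Introduction

Q-learning (Watkins and Dayan 1992) is an off-policy method, so it can be run on data collected by someone else. Its finite-time theory, however, assumes that these data cover the whole state-action space (Even-Dar and Mansour 2003; Beck and Srikant 2012; Qu and Wierman 2020; Lee, Hu, and He 2023; Li et al. 2024a; Lee 2026; Peng 2026). The bounds depend on the smallest sampling probability $d_{\min}$, or on a covering or hitting time. One rarely sampled action makes them vacuous.

Offline reinforcement learning replaces this assumption by coverage of a single policy. It does so through explicit pessimism: poorly covered pairs are excluded (Liu et al. 2020) or penalized (Jin, Yang, and Wang 2021; Rashidinejad et al. 2021; Li et al. 2024b). The versions of Q-learning analyzed under partial coverage also subtract a confidence penalty (Shi et al. 2022; Yan et al. 2023).

A two-action problem, of the kind used by Rashidinejad et al. (2021), shows why pessimism is introduced. Action 1 pays $3/4$. Action 2 pays $0$ or $1$ with equal probability, and it is sampled with probability $1/k$ in each of $k$ observations. With probability about $1/(2e)$, action 2 is seen once and pays $1$. Sample averages then select the wrong action, however large $k$ is. Q-learning with initial value zero and constant step size $\alpha$ behaves differently: the lucky observation raises its entry only to $\alpha$. The part of the initial value that has not been forgotten acts as a penalty.

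This paper proves that the same effect works in every finite discounted Markov decision process (MDP), and determines its strength. Write $H=1/(1-\gamma)$, let $d$ be the sampling distribution, and let $\pi_k$ be greedy for the $k$th iterate. With high probability, for all policies $\pi$ and initial distributions $\nu$,

$$
V^\pi(\nu)-V^{\pi_k}(\nu)\le\frac{H^2}{\alpha k}\sum_{s,a}\frac{d^\pi(s,a)}{d(s,a)}+\widetilde O\big(H^2\sqrt\alpha\big),
$$

where $d^\pi$ is the discounted occupancy of $\pi$. To our knowledge, this is the first single-policy coverage guarantee for unmodified Q-learning. The resulting sample complexity is $\widetilde O(SCH^6/\varepsilon^3)$, and no deterministic step-size sequence improves it beyond logarithms. Explicit pessimism attains the minimax order $SCH^3/\varepsilon^2$ (Li et al. 2024b), so the price of using plain Q-learning is a factor $H^3/\varepsilon$.

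The starting point is the sign-separated analysis of Lee (2026). There, negative errors are compared with the linear system of one optimal policy, whereas positive errors involve all policies. This suggests that full coverage is needed only to remove positive errors, and a table started from zero has none. Two difficulties remain. Noise creates positive errors, and Lee's stochastic bound on them diverges as $d_{\min}\to0$. Moreover, the greedy policy may enter regions where the table is far from $Q^*$, so a bound on $Q_k-Q^*$ does not determine its value.

We therefore measure overestimation against $Q^{\pi_k}$. A monotone coupling, in the manner of Loynes (1962), shows that the expected Bellman residual is nonnegative at every pair and every time. We then prove that the table concentrates around its mean at scale $H\sqrt\alpha$, independently of $d$. This step combines a resampling argument of the type used in first-passage percolation (Kesten 1993) with a pathwise form of the total-variance bound of Azar, Munos, and Kappen (2013). Nonnegative residuals were used to certify policies by Sidford et al. (2018), whose algorithm enforces them by downward corrections. The opposite use of initial values, to drive exploration, was studied by Even-Dar and Mansour (2001).

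## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors hold entry by entry, and a scalar added to a vector is added to every entry. We write $t^+=\max\{t,0\}$, $\mathbf 1_x$ for a standard basis vector, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a random variable $Z$. We use $1/0=\infty$. The letters $c,c'$ denote positive absolute constants that may change between statements.

### 2.2 Probabilistic Inequalities

The following result combines Theorems 2 and 4 of Boucheron et al. (2005).

**Lemma 1.** *Let $Z$ be a bounded function of independent variables $z_0,\dots,z_{k-1}$, and let $Z^{(j)}$ be its value when $z_j$ is replaced by an independent copy. Suppose that $Z-Z^{(j)}\le M$ for all $j$, and put*

$$
\mathcal V:=\sum_{j<k}\mathbb E\Big[\big((Z-Z^{(j)})^+\big)^2\,\Big|\,z_0,\dots,z_{k-1}\Big].
$$

*Then $\|Z-\mathbb EZ\|_q\le c\big(\sqrt{q\|\mathcal V\|_{q/2}}+qM\big)$ for every real $q\ge2$.*

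We also use an elementary lower bound. If $\zeta_1,\dots,\zeta_n$ are independent uniform signs and $\beta_i\ge0$, then

$$
\mathbb P\Big(\sum_i\beta_i\zeta_i\ge\frac{\sum_i\beta_i}{2\sqrt n}\Big)\ge\frac3{32}.\tag{1}
$$

Indeed, the sum is symmetric and its fourth moment is at most $3(\sum_i\beta_i^2)^2$. The Paley–Zygmund and Cauchy–Schwarz inequalities give (1).

### 2.3 Markov Decision Processes

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, rewards $r(s,a,s')\in[0,1]$ with means $R(s,a)$, and discount factor $\gamma\in(0,1)$. Put

$$
S:=|\mathcal S|,\qquad\mathcal X:=\mathcal S\times\mathcal A,\qquad H:=\frac1{1-\gamma}.
$$

For $Q\in\mathbb R^{\mathcal X}$, let $V_Q(s):=\max_aQ(s,a)$. Let $\pi_Q$ be the greedy policy, with ties broken by a fixed priority order on actions. For a stationary, possibly randomized, policy $\pi$, let $(\Pi^\pi Q)(s):=\sum_a\pi(a\mid s)Q(s,a)$. The Bellman operators

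$$
F(Q):=R+\gamma PV_Q,\qquad F^\pi(Q):=R+\gamma P\Pi^\pi Q
$$

have fixed points $Q^*$ and $Q^\pi$. We write $V^*=V_{Q^*}$ and $V^\pi=\Pi^\pi Q^\pi$. The operator $F$ is monotone, convex in each coordinate, and $\gamma$-Lipschitz in the infinity norm. Also $F^\pi(Q)\le F(Q)$, with equality for $\pi=\pi_Q$.

For an initial distribution $\nu$, write $V(\nu):=\nu^\top V$. The discounted occupancy of $\pi$ is the probability vector given by

$$
(d^\pi)^\top:=(1-\gamma)\,\nu^\top\Pi^\pi(I-\gamma P\Pi^\pi)^{-1}.
$$

The two signs of the Bellman residual control different quantities.

**Lemma 2.**

*(a) If $Q\le F(Q)+\eta$ for a scalar $\eta$, then $Q\le Q^{\pi_Q}+H\eta$.*

*(b) If $Q^{(b)}\le Q$ and $F(Q^{(b)})-Q^{(b)}\le h_b$ for $b=0,\dots,B-1$, then for every $\pi$ and $\nu$,*

$$
V^\pi(\nu)-V_Q(\nu)\le H\sum_xd^\pi(x)\,\frac1B\sum_{b<B}h_b(x).
$$

*Proof.* For every $Q$ and $\pi$,

$$
Q^\pi-Q=(I-\gamma P\Pi^\pi)^{-1}\big(F^\pi(Q)-Q\big).
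$$

The inverse is nonnegative and has row sums $H$. Taking $\pi=\pi_Q$ gives (a). For (b), $V_Q\ge\Pi^\pi Q^{(b)}$, so the same identity gives $V^\pi(\nu)-V_Q(\nu)\le H(d^\pi)^\top h_b$. Average over $b$. ∎

### 2.4 Q-Learning

At time $j$, the learner observes a pair $x_j\in\mathcal X$, a next state $s_j'\sim P(\cdot\mid x_j)$ and the reward $r_j=r(x_j,s_j')$. Write $z_j=(x_j,s_j')$. The update is

$$
Q_{j+1}=G_{z_j}(Q_j):=Q_j+\alpha\xi_j\mathbf 1_{x_j},\qquad
\xi_j:=r_j+\gamma V_{Q_j}(s_j')-Q_j(x_j).\tag{2}
$$

After $k$ observations, the output is $\pi_k:=\pi_{Q_k}$.

**Assumption 3.** Unless stated otherwise:

1. The observations are i.i.d., and $x_j$ has distribution $d$.
2. The step size is a constant $\alpha\in(0,1]$.
3. The initial table is $Q_0=0$.

The distribution $d$ is arbitrary and may have zeros. Each map $G_z$ is monotone and preserves $[0,H]^{\mathcal X}$, so $|\xi_j|\le H$. We put $D:=\operatorname{diag}(d)$. For a failure probability $\delta\in(0,1)$, let

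$$
L:=2+\log(k|\mathcal X|/\delta).
$$

**Definition 4.** Given $\nu$, the coverage of a policy $\pi$ is measured by

$$
\mathcal C(\pi):=\sum_{x:\,d^\pi(x)>0}\frac{d^\pi(x)}{d(x)},\qquad
d_{\min}(\pi):=\min_{x:\,d^\pi(x)>0}d(x).
$$

An MDP together with $d$ and $\nu$ has *single-policy concentrability $C$* if some deterministic optimal policy $\pi^*$ satisfies $d^{\pi^*}\le Cd$. In that case $\mathcal C(\pi^*)\le SC$.

## 3 Stochastic Q-Learning under Partial Coverage

Define the mean table and the mean residual by

$$
\bar Q_j:=\mathbb EQ_j,\qquad h_j:=\mathbb E[F(Q_j)-Q_j].
$$

Taking expectations in (2) gives

$$
\bar Q_{j+1}=\bar Q_j+\alpha Dh_j.\tag{3}
$$

Because of maximization bias, $\bar Q_j$ can exceed $Q^*$. The mean residual nevertheless keeps its sign.

**Lemma 5.** *For every $j\ge0$, we have $\bar Q_j\le\bar Q_{j+1}$ and $0\le h_j\le H$.*

*Proof.* Since $G_{z_0}(0)\ge0$, monotonicity gives

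$$
Q_{j+1}=G_{z_j}\circ\cdots\circ G_{z_1}\big(G_{z_0}(0)\big)\ge G_{z_j}\circ\cdots\circ G_{z_1}(0).
$$

The right side has the law of $Q_j$, so $\bar Q_{j+1}\ge\bar Q_j$. If $d(x)>0$, then (3) gives $h_j(x)\ge0$. If $d(x)=0$, then $Q_j(x)=0\le F(Q_j)(x)$. The upper bound follows from $F(Q_j)\le H$ and $Q_j\ge0$. ∎

The next lemma is the main technical step. Its bound does not involve $d$.

**Lemma 6.** *Let $\Xi:=\|Q_k-\bar Q_k\|_\infty$. If $\alpha HL\le1$, then $\mathbb E\Xi\le cH\sqrt{\alpha L}$, and $\Xi\le cH\sqrt{\alpha L}$ with probability at least $1-\delta$.*

*Proof.* See Appendix A. ∎

### 3.1 Finite-Time Bounds for the Two Signs

Underestimation relative to a policy depends only on the coverage of that policy.

**Theorem 7.** *For every $k\ge1$, $\pi$ and $\nu$, we have $V^\pi(\nu)-V_{\bar Q_k}(\nu)\le b_k(\pi)$, where*

$$
b_k(\pi):=\min\Big\{H^2\sum_xd^\pi(x)\min\Big\{1,\frac1{\alpha kd(x)}\Big\},\ \ He^{-\alpha kd_{\min}(\pi)/H}\Big\}.
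$$

*Proof.* Summing (3) gives $\alpha d(x)\sum_{j<k}h_j(x)=\bar Q_k(x)\le H$. Together with $h_j\le H$, this yields

$$
\frac1k\sum_{j<k}h_j(x)\le H\min\Big\{1,\frac1{\alpha kd(x)}\Big\}.
$$

Jensen's inequality gives $F(\bar Q_j)-\bar Q_j\le h_j$, and Lemma 5 gives $\bar Q_j\le\bar Q_k$ for $j<k$. Lemma 2(b) now proves the first bound.

For the second, use the fixed-policy comparison matrix $\mathbf A_\pi:=I-\alpha D+\alpha\gamma DP\Pi^\pi\ge0$ (Lee, Hu, and He 2023; Lee 2026). Since $h_j\ge F^\pi(\bar Q_j)-\bar Q_j$, equation (3) implies

$$
Q^\pi-\bar Q_{j+1}\le\mathbf A_\pi(Q^\pi-\bar Q_j).
$$

Hence $Q^\pi-\bar Q_k\le\mathbf A_\pi^kQ^\pi$. The support of $d^\pi$ is closed under $P\Pi^\pi$ and contains the support of $\nu^\top\Pi^\pi$. On it, the row sums of $\mathbf A_\pi$ are at most $1-\alpha d_{\min}(\pi)/H$. Multiplying by $\nu^\top\Pi^\pi$ and using $Q^\pi\le H$ completes the proof. ∎

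The bound on overestimation needs no coverage, even relative to the value of the learned policy.

**Theorem 8.** *For every sampling distribution and every $k\ge1$, with probability at least $1-\delta$,*

$$
Q_k\le Q^{\pi_k}+cH^2\sqrt{\alpha L}.
$$

*Proof.* If $\alpha HL>1$, the claim follows from $Q_k\le H$. Otherwise, Lemma 5 and the Lipschitz property of $F$ give

$$
Q_k\le\bar Q_k+\Xi\le\mathbb EF(Q_k)+\Xi\le F(\bar Q_k)+\Xi+\mathbb E\Xi\le F(Q_k)+2\Xi+\mathbb E\Xi.
$$

Apply Lemmas 2(a) and 6. ∎

Since $Q^{\pi_k}\le Q^*$, the theorem also bounds the positive error $(Q_k-Q^*)^+$, with no transient term and no dependence on $d_{\min}$.

### 3.2 The Value of the Greedy Policy

**Theorem 9.** *For every $k\ge1$, with probability at least $1-\delta$, simultaneously for all $\pi$ and $\nu$,*

$$
V^\pi(\nu)-V^{\pi_k}(\nu)\le b_k(\pi)+cH^2\sqrt{\alpha L}\le\frac{H^2\mathcal C(\pi)}{\alpha k}+cH^2\sqrt{\alpha L}.
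$$

*Proof.* The claim is trivial if $\alpha HL>1$. Otherwise, write the left side as

$$
\big[V^\pi(\nu)-V_{\bar Q_k}(\nu)\big]+\big[V_{\bar Q_k}(\nu)-V_{Q_k}(\nu)\big]+\big[V_{Q_k}(\nu)-V^{\pi_k}(\nu)\big].
$$

These terms are at most $b_k(\pi)$, $\Xi$ and $H(2\Xi+\mathbb E\Xi)$, respectively. The event in Lemma 6 does not depend on $\pi$ or $\nu$. ∎

**Corollary 10.** *Let $\varepsilon\in(0,H]$ and $\alpha=c'\varepsilon^2/(H^4L)$, with $c'$ sufficiently small. With probability at least $1-\delta$, we have $V^{\pi_k}(\nu)\ge V^\pi(\nu)-\varepsilon$ for all $\pi$ and $\nu$ such that*

$$
k\ge cL\min\Big\{\frac{H^6\,\mathcal C(\pi)}{\varepsilon^3},\ \frac{H^5\log(2H/\varepsilon)}{d_{\min}(\pi)\,\varepsilon^2}\Big\}.
$$

*Proof.* The choice of $\alpha$ makes the noise term in Theorem 9 at most $\varepsilon/2$. Either condition on $k$ gives $b_k(\pi)\le\varepsilon/2$. ∎

The step size uses no knowledge of $d$ or of the comparator. The corollary is also informative under full coverage. The value-estimation bound $\widetilde O(H^4/(d_{\min}\varepsilon^2))$ of Li et al. (2024a), converted to a policy bound as in Singh and Yee (1994), gives $\widetilde O(H^6/(d_{\min}\varepsilon^2))$. Under Assumption 3, the second expression saves a factor $H$ and takes the minimum only over the pairs that $\pi$ uses.

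The next theorem shows that the first expression is sharp.

**Theorem 11.** *Let $\gamma\ge1/2$, $S\ge4$, $|\mathcal A|\ge3$, $C\ge2$ and $k\ge2$. Allow update $j$ in (2) to use any deterministic step size $\alpha_j\in[0,1]$, and define*

$$
\mathcal R:=\inf_{\alpha_0,\dots,\alpha_{k-1}}\ \sup\ \mathbb E\big[V^*(\nu)-V^{\pi_k}(\nu)\big],\qquad
\psi:=\min\Big\{H,\ H^2\Big(\frac{SC}k\Big)^{1/3}\Big\}.
$$

*The supremum is over all instances with these parameters and single-policy concentrability $C$. Then*

$$
\frac{c\,\psi}{\log^2k}\le\mathcal R\le c'\psi\sqrt{\log(k|\mathcal X|)},
$$

*and a constant step size attains the upper bound.*

*Proof.* The loss never exceeds $H$. If $k>SC$, apply Theorem 9 with $\pi=\pi^*$, $\delta=1/k$ and $\alpha=(SC/k)^{2/3}$. This proves the upper bound. The lower bound is proved in Section 4. ∎

### 3.3 Dependent Data and Visit-Count Step Sizes

Independence is used to obtain the sharp power of $H$. Implicit pessimism itself holds for any order of sampling, including a single trajectory of an adaptive behavior policy.

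**Theorem 12.** *Keep $Q_0=0$ and a constant step size. Let $x_j$ be chosen by any rule based on the past, and let $s'_j$ have conditional law $P(\cdot\mid x_j)$. With probability at least $1-\delta$, both of the following hold.*

*(a) $Q_k\le Q^{\pi_k}+2H^3\sqrt{\alpha L}$.*

*(b) Split the data in any way into $B$ consecutive blocks, and let $n(x)$ be the least number of visits to $x$ in a block. For all $\pi$ and $\nu$,*

$$
V^\pi(\nu)-V^{\pi_k}(\nu)\le H^2\sum_xd^\pi(x)\min\Big\{1,\frac1{\alpha Bn(x)}\Big\}+\frac{H^2}B+3H^3\sqrt{\alpha L}.
$$

*Proof.* See Appendix B. ∎

Here the observed quantity $Bn(x)$ replaces $kd(x)$.

Theorem 11 concerns step sizes indexed by time. Indexing them by visit counts does not recover the minimax exponent $1/2$ either.

**Theorem 13.** *Take the parameters of Theorem 11, with $k\ge SC$. Suppose that the $n$th update of each pair uses step size $\alpha_n\in[0,1]$. For every such sequence, some instance with single-policy concentrability $C$ has*

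$$
\mathbb E\big[V^*(\nu)-V^{\pi_k}(\nu)\big]\ge c\,(SC/k)^{1/(2+\gamma)}.
$$

*Proof.* See Appendix C. ∎

When $H\ge\log k$, the right side is at least $c'(SC/k)^{1/3}$. We do not claim that Theorems 12 and 13 are tight.

## 4 Examples

Two examples prove the lower bound in Theorem 11. Fix its parameters and a step-size sequence, and put $\Lambda:=\sum_{j<k}\alpha_j$.

Both examples contain an absorbing state $\mathsf g$ with reward $1$ and an absorbing state $\mathsf o$ with reward $0$. In an absorbing state, all actions are identical and only action 1 is sampled. At other states, actions that are not described are copies of action 2 and are never sampled. Unused states are unreachable and never sampled. We label the actions so that action 1 has the lowest priority in ties. The policy $\pi^*$ always selects action 1.

**Example 14 (small $\Lambda$).** There are $S'=S-2$ decision states, all with reward zero. At each, action 1 leads to $\mathsf g$, and action 2 leads to $\mathsf g$ or $\mathsf o$ with equal probability. Their values are $\gamma H$ and $\gamma H/2$. Put

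$$
\mu:=\min\Big\{\frac15,\frac{HS'C}{48\Lambda}\Big\},\qquad p:=\frac{\mu}{HS'C}.
$$

Let $\nu$ give mass $\mu/S'$ to each decision state and the rest to $\mathsf o$. Set $d(s,1)=p$ and $d(s,2)=4p$ at each decision state, and $d(\mathsf g,1)=1/4$. The remaining mass is at least $1/2$ and goes to $(\mathsf o,1)$. The occupancies of $(s,1)$, $(\mathsf g,1)$ and $(\mathsf o,1)$ under $\pi^*$ are $Cp$, $\gamma\mu$ and $1-\mu$. Hence $d^{\pi^*}\le Cd$.

Fix a decision state $s$. Give color 0 to each observation of $(s,1)$. Give color 1 or 2, by an independent fair coin, to each transition from $(s,2)$ to $\mathsf g$. Each color has probability $p$, and $V_{Q_j}(\mathsf g)$ depends only on the times at which $\mathsf g$ is sampled. Therefore

$$
X_i:=\sum_{j<k}\alpha_jV_{Q_j}(\mathsf g)\,\mathbb I\{\text{observation }j\text{ has color }i\},\qquad i=0,1,2,
$$

are exchangeable. In particular, $X_0\le\min\{X_1,X_2\}$ with probability at least $1/3$.

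Let $\tau$ be the sum of the step sizes used at $(s,2)$. Since $\mathbb E\tau=4p\Lambda\le1/12$, we have $\mathbb P(\tau>1/2)\le1/6$. Unrolling (2), with probability at least $1/6$,

$$
Q_k(s,2)\ge\gamma(1-\tau)(X_1+X_2)\ge\gamma X_0\ge Q_k(s,1).
$$

On this event $\pi_k(s)\ne1$. Thus

$$
\mathbb E\big[V^*(\nu)-V^{\pi_k}(\nu)\big]\ge\frac{\mu\gamma H}{12}\ge c\min\Big\{H,\frac{H^2SC}\Lambda\Big\}.\tag{4}
$$

In the second example, a self-loop copies a temporary overestimate from another action and keeps it after that action has been corrected. The greedy policy then repeats a small loss forever.

**Example 15 (large $\Lambda$).** Let $\ell:=32+\log k$ and suppose that $\Lambda\ge2560H\ell^2$. Put

$$
v:=\frac{\gamma H}2,\quad N:=\frac{5120\,\ell^2k}{\Lambda},\quad\kappa:=\frac1{32\sqrt N},\quad\Delta:=\min\Big\{\kappa v,\frac14\Big\},\quad\eta:=e^{-\ell}.
$$

Since $H\ge2$, we have $N\le k$, and hence $\eta\le\kappa/4$.

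Add an absorbing state $\mathsf m$ with reward $1/2$. The initial state $s$ has three relevant actions:

- Action 1 pays zero and leads to $\mathsf m$.
- Action 2 pays zero and leads to $\mathsf g$ or $\mathsf o$ with equal probability.
- Action 3 pays $(1-\gamma)v-\Delta\in[0,1]$ and returns to $s$.

Actions 1 and 2 are optimal, with value $v$. A policy that selects action 3 has value $v-H\Delta$. Set

$$
d(s,1)=\frac{1-\gamma}2,\quad d(\mathsf m,1)=\frac\gamma2,\quad d(\mathsf g,1)=\frac14,\quad d(s,2)=\frac{640\ell^2}\Lambda,\quad d(s,3)=\frac{10\ell}\Lambda.
$$

The last two probabilities are each at most $1/8$, and the remaining mass goes to $(\mathsf o,1)$. Then $d^{\pi^*}\le2d$.

*Sampling times.* Split time into consecutive blocks $I_1,\dots,I_4$. Choose them so that the step sizes sum to at least $\Lambda/5$ on each of the first three, and to a value in $[\lambda,2\lambda]$ on $I_4$, where $\lambda:=\Lambda/(320\ell)$. This is possible because $\alpha_j\le1\le\lambda$. Let $\tau_i(x):=\sum_{j\in I_i}\alpha_j\mathbb I\{x_j=x\}$.

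Let $\mathcal E$ be the event that $(s,2)$ is sampled at most $N$ times and

$$
\tau_1(\mathsf g,1)\ge H\ell,\quad\tau_2(s,2)\ge\ell,\quad\tau_3(s,3)\ge\ell,\quad\tau_4(s,2)\ge\ell,\quad\tau_4(s,3)\le\tfrac12.
$$

In each of the four lower bounds, the mean is at least twice the threshold and the variance is at most the mean. By Chebyshev's inequality, each fails with probability at most $2/\ell\le1/16$. By Markov's inequality, each of the other two conditions fails with probability at most $1/8$. Hence $\mathbb P(\mathcal E)\ge1/2$.

Condition on a sequence $(x_j)$ in $\mathcal E$. All averaging weights are now deterministic. At a visit $j$ to $(s,2)$, let $\zeta_j=1$ if the next state is $\mathsf g$, and $\zeta_j=-1$ otherwise. These are independent uniform signs. Normalize the two entries by

$$
U_j:=\frac{Q_j(s,2)}v-1\in[-1,1],\qquad Y_j:=\frac{Q_j(s,3)}v-1\ge-1.
$$

After $I_1$ we have $(1-\eta)H\le V_{Q_j}(\mathsf g)\le H$. Each later update of $U$ therefore has its target in $[\zeta_j-2\eta,\zeta_j]$. Each update of $Y$ has target at least $\gamma\max\{U_j,Y_j\}-\kappa$.

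*The overestimate is copied.* For $j\in I_3$, the value of $U$ at the start of $I_2$ has weight at most $\eta$ in $U_j$. Hence $U_j\ge M_j-3\eta$, where $M_j$ is a nonnegative combination of signs from $I_2\cup I_3$ with total weight at least $1-\eta$.

Let $t$ be the first time in $I_4$. Unrolling $Y$ over $I_3$ in the same way gives

$$
Y_t\ge M-4\eta-\kappa.
$$

Here $M$ is a nonnegative combination of at most $N$ signs from $I_2\cup I_3$, with total weight at least $\gamma(1-\eta)^2\ge1/4$. By (1), $M\ge4\kappa$ with probability at least $3/32$, and then $Y_t\ge2\kappa$.

*The copy survives.* Each update of $Y$ in $I_4$ satisfies $Y_{j+1}\ge(1-\alpha_j(1-\gamma))Y_j-\alpha_j\kappa$. Since $\tau_4(s,3)\le1/2$, the event $Y_t\ge2\kappa$ implies

$$
Y_k\ge Y_t/2-\kappa/2\ge\kappa/2.
$$

Since $\tau_4(s,2)\ge\ell$, the entry $U_k$ is at most $\eta$ plus a linear combination of signs from $I_4$. That combination is nonpositive with probability at least $1/2$, independently of the earlier signs.

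With total probability at least $3/128$, we thus have $Y_k>\max\{U_k,0\}$. Because $Q_k(s,1)\le v$, action 3 is then the unique greedy action. It follows that

$$
\mathbb E\big[V^*(\nu)-V^{\pi_k}(\nu)\big]\ge\frac{3H\Delta}{128}\ge c\min\Big\{H,\frac{H^2}\ell\sqrt{\frac\Lambda k}\Big\}.\tag{5}
$$

For a constant step size, $\Lambda/k=\alpha$. This example therefore also shows that the term $H^2\sqrt\alpha$ in Theorem 8 is sharp up to logarithms.

*Proof of the lower bound in Theorem 11.* If $\Lambda<2560H\ell^2$, then (4) is at least $cH/\ell^2$. If $\Lambda\le(SC)^{2/3}k^{1/3}$, then (4) is at least $c\psi$. In the remaining case, Example 15 applies and $\sqrt{\Lambda/k}\ge(SC/k)^{1/3}$, so (5) is at least $c\psi/\ell$. Finally, $\ell\le c'\log k$ for $k\ge2$. ∎

## 5 Conclusion

Q-learning started from zero learns under single-policy coverage without a penalty, a support constraint or an estimate of the sampling distribution. Its underestimation depends only on the coverage of the comparator, and its overestimation has a bound that is independent of coverage. For i.i.d. data and time-indexed step sizes, these two effects give the tight sample complexity $\widetilde\Theta(SCH^6/\varepsilon^3)$ for the greedy policy of the last iterate. The exact rates for dependent data and for visit-count step sizes are left open.

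## Appendix A. Concentration around the Mean

*Proof of Lemma 6.* Fix a pair $x^\circ$ and apply Lemma 1 to $Z:=Q_k(x^\circ)$. The condition $\alpha HL\le1$ implies $\alpha\le1/2$.

**Step 1: the influence of one observation.** Let $y_j:=(s_j',\pi_{Q_j}(s_j'))$, and define the realized switching matrices

$$
\mathbf B_j:=I-\alpha\mathbf 1_{x_j}\mathbf 1_{x_j}^\top+\alpha\gamma\mathbf 1_{x_j}\mathbf 1_{y_j}^\top\ge0.
$$

For every table $Q$, we have $V_Q(s'_j)\ge Q(y_j)$, with equality at $Q=Q_j$. Hence

$$
Q_{j+1}-G_{z_j}(Q)\le\mathbf B_j(Q_j-Q).\tag{6}
$$

Define $p_k:=\mathbf 1_{x^\circ}$ and $p_j:=\mathbf B_j^\top p_{j+1}$, and put $\theta_j:=\alpha p_{j+1}(x_j)$. Then

$$
p_j=p_{j+1}-\theta_j\mathbf 1_{x_j}+\gamma\theta_j\mathbf 1_{y_j}.\tag{7}
$$

The vectors $p_j$ are nonnegative, and each backward step reduces their total mass by $(1-\gamma)\theta_j$. Therefore

$$
0\le p_j\le1,\qquad\sum_{j<k}\theta_j\le H.\tag{8}
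$$

Replace $z_j$ by an independent copy with pair $\hat x_j$ and temporal-difference error $\hat\xi_j$, computed at $Q_j$. Applying (6) at times $j+1,\dots,k-1$ gives

$$
Z-Z^{(j)}\le\alpha p_{j+1}(x_j)\xi_j-\alpha p_{j+1}(\hat x_j)\hat\xi_j\le2\alpha H.
$$

Put

$$
\chi_j(x):=\mathbb I\{x_j=x\}\,\xi_j^2,\qquad\sigma_j(x):=\mathbb E[\chi_j(x)\mid z_0,\dots,z_{j-1}].
$$

The vector $p_{j+1}$ depends only on the original observations. Conditional on them, $\mathbb I\{\hat x_j=x\}\hat\xi_j^2$ has mean $\sigma_j(x)$. Using $p_{j+1}(x)^2\le p_{j+1}(x)$, we obtain

$$
\mathcal V\le2\alpha^2\sum_{j<k}p_{j+1}^\top\chi_j+2\alpha^2\sum_{j<k}p_{j+1}^\top\sigma_j.\tag{9}
$$

**Step 2: a pathwise total-variance bound.** Let $t_j:=r_j+\gamma Q_j(y_j)$ be the target. Expanding the square gives

$$
Q_{j+1}(x_j)^2=(1-\alpha)Q_j(x_j)^2+\alpha t_j^2-\alpha(1-\alpha)\xi_j^2.
$$

Since $t_j=(1-\gamma)(Hr_j)+\gamma Q_j(y_j)$, convexity gives $t_j^2\le H+\gamma Q_j(y_j)^2$. Let $Q_j^2$ denote the entrywise square. By (7),

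$$
p_{j+1}^\top Q_{j+1}^2-p_j^\top Q_j^2=\theta_j\big[t_j^2-\gamma Q_j(y_j)^2-(1-\alpha)\xi_j^2\big]\le\theta_j\big[H-\xi_j^2/2\big].
$$

The left sides sum to $Z^2\ge0$. With (8), this yields

$$
\alpha\sum_{j<k}p_{j+1}^\top\chi_j=\sum_{j<k}\theta_j\xi_j^2\le2H^2.\tag{10}
$$

**Step 3: the conditional second moments.** The weights $p_{j+1}$ depend on future observations, so a martingale inequality cannot be applied directly to the second sum in (9). Instead, define

$$
W_0:=0,\qquad W_{j+1}:=(W_j+\sigma_j-2\chi_j)^+,\qquad W^*:=\max_{j\le k,\;x}W_j(x).
$$

Then $\sigma_j\le2\chi_j+W_{j+1}-W_j$. Summation by parts, (7) and (8) give

$$
\sum_{j<k}p_{j+1}^\top(W_{j+1}-W_j)=W_k(x^\circ)+\sum_{j<k}(p_j-p_{j+1})^\top W_j\le(1+\gamma H)W^*=HW^*.
$$

Together with (9) and (10), this gives

$$
\mathcal V\le12\alpha H^2+2\alpha^2HW^*.\tag{11}
$$

It remains to bound $W^*$. For a random variable $U\in[0,1]$, we have $\mathbb Ee^{-U}\le1-(1-e^{-1})\mathbb EU\le e^{-\mathbb EU/2}$. Apply this conditionally to $\chi_l(x)/H^2$. For each $x$ and each starting time $i$, it shows that

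$$
\exp\Big(\frac1{2H^2}\sum_{l=i}^{j-1}\big(\sigma_l(x)-2\chi_l(x)\big)\Big),\qquad j\ge i,
$$

is a supermartingale with initial value one. Moreover, $W_j(x)=\max_{0\le i\le j}\sum_{l=i}^{j-1}(\sigma_l(x)-2\chi_l(x))$. The maximal inequality and a union bound over $x$ and $i<k$ give

$$
\mathbb P(W^*>2H^2u)\le k|\mathcal X|e^{-u},\qquad u>0.
$$

Thus $W^*/(2H^2)$ is stochastically dominated by $L$ plus a standard exponential variable. The $L/2$-norm of that variable is at most $L/2$, so $\|W^*\|_{L/2}\le3H^2L$.

**Step 4: conclusion.** By (11),

$$
\|\mathcal V\|_{L/2}\le12\alpha H^2+6\alpha^2H^3L\le18\alpha H^2.
$$

Lemma 1 with $q=L$ and $M=2\alpha H$ gives $\|Z-\mathbb EZ\|_L\le cH\sqrt{\alpha L}$, because $\alpha L\le1$. This holds for every $x^\circ$, and $|\mathcal X|^{1/L}\le e$. Hence $\|\Xi\|_L\le c'H\sqrt{\alpha L}$. Finally, $\mathbb E\Xi\le\|\Xi\|_L$ and $\mathbb P(\Xi>e\|\Xi\|_L)\le e^{-L}\le\delta$. ∎

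## Appendix B. Dependent Data

*Proof of Theorem 12.* Run exact backups in the observed order:

$$
\tilde Q_0:=0,\qquad\tilde Q_{j+1}:=\tilde Q_j+\alpha\big(F(\tilde Q_j)-\tilde Q_j\big)(x_j)\,\mathbf 1_{x_j}.
$$

Induction and monotonicity of $F$ give

$$
0\le\tilde Q_j\le\tilde Q_{j+1}\le F(\tilde Q_j)\le F(\tilde Q_{j+1})\le H.\tag{12}
$$

The variables $w_j:=r_j+\gamma V_{\tilde Q_j}(s'_j)-F(\tilde Q_j)(x_j)$ are martingale differences whose conditional ranges have length at most $H$. Let $j_1<j_2<\cdots$ be the visit times of a pair $x$. After $n$ visits, the entry of $Q-\tilde Q$ at $x$ equals

$$
\sum_{i=1}^n\alpha(1-\alpha)^{n-i}\Big[w_{j_i}+\gamma\big(V_{Q_{j_i}}-V_{\tilde Q_{j_i}}\big)(s'_{j_i})\Big].
$$

The squared weights sum to at most $\alpha$. Apply the Azuma–Hoeffding inequality at these stopping times, setting to zero any term whose visit does not occur before time $k$. With probability at least $1-2k|\mathcal X|e^{-2L}\ge1-\delta$, the weighted sum of the $w_{j_i}$ has absolute value at most $H\sqrt{\alpha L}$ for all $x$ and $n\le k$. Induction on time then gives

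$$
\|Q_j-\tilde Q_j\|_\infty\le\omega:=H^2\sqrt{\alpha L},\qquad j\le k.
$$

By (12), $Q_k\le F(Q_k)+2\omega$. Lemma 2(a) proves (a).

For (b), let $0=k_0<\dots<k_B=k$ be the block boundaries, and put $\tilde h_b:=F(\tilde Q_{k_b})-\tilde Q_{k_b}\in[0,H]^{\mathcal X}$. By (12), every target for $x$ in block $b$ is at least $F(\tilde Q_{k_b})(x)$. Hence

$$
\tilde Q_{k_{b+1}}(x)-\tilde Q_{k_b}(x)\ge\big(1-(1-\alpha)^{n(x)}\big)\tilde h_b(x)\ge\frac{\alpha n(x)}{1+\alpha n(x)}\,\tilde h_b(x).
$$

The left sides sum to at most $H$, so

$$
\frac1B\sum_{b<B}\tilde h_b(x)\le\frac HB+H\min\Big\{1,\frac1{\alpha Bn(x)}\Big\}.
$$

Lemma 2(b) now bounds $V^\pi(\nu)-V_{\tilde Q_k}(\nu)$. Adding $V_{\tilde Q_k}(\nu)-V^{\pi_k}(\nu)\le\omega+2H\omega\le3H\omega$ proves (b). ∎

## Appendix C. Visit-Count Step Sizes

*Proof of Theorem 13.* We use the conventions of Section 4. Put

$$
u_n:=\prod_{i=1}^n(1-\alpha_i),\qquad N:=\Big\lfloor\Big(\frac k{SC}\Big)^{2/(2+\gamma)}\Big\rfloor,\qquad\Delta:=\frac1{32\sqrt N}.
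$$

Then $1\le N\le k/(SC)$. We use the fact that a binomial variable with integer mean $N$ has median $N$.

*Case 1: $u_N\le\Delta$.* At the initial state $s$, action 1 pays $1/2+\Delta$ and leads to $\mathsf o$. Action 2 leads with equal probability to one of two absorbing zero-reward states, paying $0$ on one transition and $1$ on the other. Let $d$ consist of $d^{\pi^*}/2$, mass $N/k$ on $(s,2)$, and the remaining mass on $(\mathsf o,1)$.

With probability at least $1/4$, the number $n$ of visits to $(s,2)$ lies in $[N,4N]$. Given such an $n$,

$$
Q_k(s,2)=\frac{1-u_n}2+\frac12\sum_{i\le n}\beta_i\zeta_i,\qquad\beta_i\ge0,\qquad\sum_i\beta_i=1-u_n\ge\frac12,
$$

where the $\zeta_i$ are independent uniform signs. By (1), with probability at least $3/32$,

$$
Q_k(s,2)\ge\tfrac12-\tfrac\Delta2+2\Delta>\tfrac12+\Delta\ge Q_k(s,1).
$$

The expected loss is at least $3\Delta/128\ge c(SC/k)^{1/(2+\gamma)}$.

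*Case 2: $u_N>\Delta$.* Put $\theta:=\Delta^{1-\gamma}$, and take $S'=\lfloor(S-1)/2\rfloor\ge S/4$ decision states. At decision state $s$, action 1 pays zero and leads to its own absorbing state $\mathsf g_s$ with reward $1-\gamma$. Action 2 pays $\gamma(1-\theta)$ and leads to $\mathsf o$. Action 1 is better by $\gamma\theta$. Set

$$
\nu(s)=\frac{CN}{8k},\qquad d(s,1)=d(\mathsf g_s,1)=\frac N{8k},\qquad d(s,2)=\frac Nk.
$$

Put the remaining mass of both distributions on $\mathsf o$. Then $d(\mathsf o,1)\ge1/2$ and $d^{\pi^*}\le Cd$.

Fix $s$. With probability at least $1/2-1/8-1/8=1/4$, the pair $(s,2)$ has at least $N$ visits, while $(s,1)$ and $(\mathsf g_s,1)$ each have at most $N$. On this event, the estimated value of $\mathsf g_s$ never exceeds

$$
1-\prod_{i\le N}\big(1-(1-\gamma)\alpha_i\big)\le1-u_N^{1-\gamma}\le1-\theta.
$$

Consequently $Q_k(s,1)\le\gamma(1-\theta)(1-u_N)\le Q_k(s,2)$, and $\pi_k(s)\ne1$. The expected loss is at least

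$$
\frac{S'CN}{8k}\cdot\frac{\gamma\theta}4\ge c\,\frac{SC}k\,N^{(1+\gamma)/2}\ge c'\Big(\frac{SC}k\Big)^{1/(2+\gamma)}.\qquad∎
$$
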